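\documentclass[aps,prx,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}

\usepackage{hyperref}

\providecommand{\per}{\operatorname{per}}
\providecommand{\hf}{\operatorname{hf}}
\providecommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{Moments of Random Permanents and Hafnians: A Counting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Facchi, Mariano, Parisi, Pascazio and Scardicchio used a replica calculation to find the growth rate, the prefactor and the $1/N$ correction of the $2k$-th moments of random permanents and Hafnians. We give an elementary proof of their formulas for every fixed integer $k\ge3$ and $N\to\infty$. It covers Hafnians of symmetric complex Gaussian matrices, and permanents of matrices with i.i.d.\ entries of unit variance and finite $2k$-th moment, whose law is real and even or complex and circular. The Gaussian moments are finite sums of ratios of factorials with a single nondegenerate maximum, so no auxiliary fields or flat directions appear, and every coefficient can be checked by hand. The same argument gives the prefactor and the $1/N$ correction for permanents with non-Gaussian circular entries.
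\end{abstract}

\maketitle

\section{Introduction}

A permanent is hard to evaluate~\cite{Valiant}, but the moments of a random permanent solve a counting problem. For an $N\times N$ matrix, and for a symmetric $2N\times2N$ matrix, respectively,
\[
\per M=\sum_{\sigma\in S_N}\prod_{i=1}^N M_{i,\sigma(i)},\qquad
\hf M=\sum_{\mathcal P}\prod_{\{i,j\}\in\mathcal P}M_{ij},
\]
where $\mathcal P$ runs over the pairings of $\{1,\dots,2N\}$. The squared moduli of these sums give the output probabilities of boson sampling with single photons~\cite{AA} and with squeezed light~\cite{Hamilton}. Their high moments measure how unevenly those probabilities are spread.

Counting methods have a long history in this subject. Nyquist, Rice and Riordan computed moments of random determinants from tables of permutations~\cite{NRR}, a method developed further by Beck, Lv and Potechin~\cite{BLP}. Ehrenberg \emph{et al.} used graph expansions for low moments of Hafnians~\cite{Ehrenberg}. Nezami related the moments of complex Gaussian permanents to the distribution of a sum of random permutation matrices, proved lower bounds, and conjectured that they are sharp up to a constant~\cite{Nezami}.

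Facchi, Mariano, Parisi, Pascazio and Scardicchio~\cite{FMPPS} obtained the asymptotic expansion of the moments, starting from a contour integral of Fyodorov~\cite{Fyodorov}. They introduce Hubbard-Stratonovich fields and expand around a replica-symmetric saddle point, which for permanents is a whole torus. The $1/N$ term then requires a Jacobian and a list of Gaussian averages that were evaluated by computer. That the saddle dominates is referred to inequalities of Roos~\cite{Roos} in the real case, and checked numerically for $k=3,4,5$ in the complex case.

Here we prove their expansion by counting. Let $Y$ be $|\per M|^2$ or $|\hf M|^2$ divided by its mean. For the ensembles defined in Section~\ref{sec:def}, and for every fixed integer $k\ge3$, we show that as $N\to\infty$
\begin{equation}\label{eq:main}
\langle Y^k\rangle=\ee^{W_k}\,C_k\,N^{\beta}\,\ee^{N\Lambda(k)}\Big[1+\frac{a_1+w_1}{N}+O(N^{-2})\Big].
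\end{equation}
The constants are given in Eqs.~\eqref{eq:real} and~\eqref{eq:realW} for real permanents, \eqref{eq:complex} and~\eqref{eq:complexW} for complex permanents, and~\eqref{eq:haf} for Hafnians. For Gaussian entries $W_k=w_1=0$. All these formulas are due to Ref.~\cite{FMPPS}, except~\eqref{eq:complexW}: for non-Gaussian complex entries only the rate was given there.

Section~\ref{sec:def} writes the Gaussian moments as sums of positive terms. Section~\ref{sec:max} finds the largest term by a short induction and sums around it, for the three ensembles at once. Summation by Laplace's method over a lattice is standard in the theory of random graphs, and our treatment is close to that of Greenhill, Janson and Ruci\'nski~\cite{GJR}. Sections~\ref{sec:real} and~\ref{sec:complex} give the results for real and complex matrices, including non-Gaussian entries, and the Appendix evaluates the constants. Apart from the formulas of Stirling, Wick and Poisson, the only external result used is the local central limit theorem.

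\section{Permanents, Hafnians and their diagram representations}
\label{sec:def}

For permanents, the entries of the $N\times N$ matrix $M$ are i.i.d., with $\langle|M_{ij}|^2\rangle=1$ and $\langle|M_{ij}|^{2k}\rangle<\infty$. Their law is either real and even, or complex and invariant under multiplication by phases (circular). We set $Y=|\per M|^2/N!$. For $m\le k$, $\kappa_{2m}$ denotes the joint cumulant of $m$ copies of $M_{ij}$ and $m$ copies of $\overline{M}_{ij}$. For Hafnians, $M$ is symmetric of size $2N$, the entries above the diagonal are independent circular Gaussians of unit variance, and $Y=|\hf M|^2/(2N-1)!!$.

We call the $2k$ factors of $|\per M|^{2k}$ or $|\hf M|^{2k}$ replicas. As in Ref.~\cite{FMPPS}, they are the vertices of a graph $\Gamma$, in which two replicas are joined if their entries can be contracted. For real entries $\Gamma=K_{2k}$, and we put $s=2$. For complex entries $\Gamma=K_{k,k}$, with the conjugated factors on one side, and we put $s=1$. Let
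\begin{equation}
d=s(k-1)+1,\qquad q=d-s=s(k-2)+1,\qquad D=kd .
\end{equation}
Then $\Gamma$ has degree $d$ and $D$ edges. Deleting the ends of an edge leaves the graph of the same type for $k-1$, which has degree $q$. The number of perfect matchings $T$ of $\Gamma$ is $\tau=\tau_k=d\,\tau_{k-1}$, that is, $(2k-1)!!$ or $k!$. A uniformly random $T$ contains one, two or three given disjoint edges with probability
\begin{equation}\label{eq:probs}
\frac1d,\qquad\frac1{dq},\qquad\frac1{dq(q-s)} .
\end{equation}
Throughout, $\E$ with a subscript is the uniform average over that index.

On expanding $|\per M|^{2k}$, each replica $a$ chooses a permutation $\sigma_a$, and the average factorizes over the cells $(i,j)$ of $M$. By the moment-cumulant formula, the factor of a cell is a sum over the partitions into blocks of the set $\{a:\sigma_a(i)=j\}$. A block contributes only if it has an even size $2m$, with $m$ replicas on each side in the complex case. It then has weight $\kappa_{2m}$ and carries $\tau_m$ perfect matchings. We replace it by the sum over these matchings, each with weight $\lambda_m=\kappa_{2m}/\tau_m$. Note that $\lambda_1=1$.

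Call a \emph{diagram} a set of triples $(e,i,j)$, with $e$ an edge of $\Gamma$, such that the edges in each row $i$ form a perfect matching $T_i$ and those in each column $j$ form a perfect matching $T'_j$. A diagram determines the permutations $\sigma_a$. Call a \emph{cluster} a set of two or more of its triples lying in the same cell. We have shown that
\begin{equation}\label{eq:diagrams}
\langle|\per M|^{2k}\rangle=\sum_{\text{diagrams}}\ \sum_{\substack{\text{families of}\\ \text{disjoint clusters}}}\ \prod_{\text{clusters }S}\lambda_{|S|}.
\end{equation}

For Gaussian entries only the empty family contributes, so we must count diagrams. Let $n_T$ and $n'_T$ be the numbers of rows and of columns with matching $T$. Given the $T_i$ and the $T'_j$, a diagram is a choice, for each $e$, of a bijection between the rows and the columns that contain $e$. Hence, in terms of multinomial coefficients,
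\begin{equation}\label{eq:sumper}
\langle Y^k\rangle=\frac1{N!^{\,k}}\sum_{n,n'}\binom Nn\binom N{n'}\prod_eA_e!\,,\qquad
A_e=\sum_{T\ni e}n_T=\sum_{T\ni e}n'_T .
\end{equation}
For complex entries, this sum grouped by $A$ is used in Ref.~\cite{FMPPS} to tabulate exact moments; see also Ref.~\cite{Nezami}.

For Hafnians there is a single family of $2N$ indices. Wick's theorem again assigns a perfect matching $T_i$ of $K_{k,k}$ to each index $i$. The indices containing a given edge $e$ must now be paired among themselves, so that
\begin{equation}\label{eq:sumhaf}
\langle Y^k\rangle=\frac1{(2N-1)!!^{\,k}}\sum_n\binom{2N}n\prod_e(2A_e-1)!!\,,\qquad 2A_e=\sum_{T\ni e}n_T,\quad A_e\in\mathbb Z .
\end{equation}

The field integrals of Ref.~\cite{FMPPS} are another way of writing these counts, although we shall not need them. Before the blocks are split, a term of the permanent expansion consists of a partition of the replicas for each row and each column, and of a bijection between rows and columns for each block $B$. For a standard complex Gaussian $z_B$ the average of $z_B^m\bar z_B^{m'}$ is $\delta_{mm'}m!$, which counts these bijections. Thus $\langle|\per M|^{2k}\rangle$ is the average of
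$\big(\sum_\pi\prod_{B\in\pi}\kappa_{|B|}z_B\big)^N\big(\sum_\pi\prod_{B\in\pi}\bar z_B\big)^N$,
where the $z_B$ are independent and $\pi$ runs over the partitions into contributing blocks. Likewise $(2A_e-1)!!$ is a real Gaussian moment, so $\langle|\hf M|^{2k}\rangle$ is the $2N$-th moment of a real Gaussian $k\times k$ permanent.

To treat~\eqref{eq:sumper} and~\eqref{eq:sumhaf} together, let $r$ be the number of families of indices: $r=2$ for permanents and $r=1$ for Hafnians. We write the summation variables as $n_\alpha$, with $\alpha=(T,c)$ and $1\le c\le r$. For each $c$,
\begin{equation}\label{eq:constraints}
\sum_Tn_{T,c}=\frac{2N}r,\qquad\sum_{T\ni e}n_{T,c}=\frac{2A_e}r .
\end{equation}
We denote by $\Z(n)$ the summand, normalization included.

\section{The replica-symmetric maximum}
\label{sec:max}

\subsection{The largest term}

Put $p_{T,c}=r\,n_{T,c}/2N$ and $b_e=A_e/N$. For each $c$, $p_{T,c}$ is a probability distribution on the matchings with edge marginals $b_e$, and $\sum_eb_e=k$. By Stirling's formula, uniformly in $n$,
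\begin{equation}\label{eq:Psi}
\Z(n)=\ee^{N\Psi(p)+O(\ln N)},\qquad
\Psi=-\frac2r\sum_\alpha p_\alpha\ln p_\alpha+\sum_eb_e\ln b_e
=\frac2r\sum_{T,c}p_{T,c}\ln\frac{\prod_{e\in T}\sqrt{b_e}}{p_{T,c}} .
\end{equation}
Jensen's inequality gives $\Psi\le2\ln\Omega(\sqrt b)$, where $\Omega(y)=\sum_T\prod_{e\in T}y_e$. We now prove that
\begin{equation}\label{eq:ineq}
\Omega(y)^2\le\tau^2d^{-k}\qquad\text{whenever}\quad y_e\ge0,\quad\sum_ey_e^2=k,
\end{equation}
and that for $k\ge3$ equality holds only if all the $y_e$ are equal. The inequality itself is known~\cite{CLL,CKP,Roos}, and for permanents a sharp entropy version is proved in Ref.~\cite{BC}. The following induction also yields the case of equality, for both graphs.

The case $k=1$ is trivial. For $k\ge2$, let $y\ge0$ be a maximizer. It also maximizes $\Omega$ on the whole real sphere, because $\Omega$ has nonnegative coefficients. Lagrange's condition and homogeneity give $\partial_e\Omega=\Omega\,y_e$. Every matching covers a vertex $a$ exactly once, so $\sum_{e\ni a}y_e\partial_e\Omega=\Omega$, and therefore $\sum_{e\ni a}y_e^2=1$.

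Choose the edge $e$ with the largest value of $u=y_e^2$, so that $1/d\le u\le1$. The squares on the edges disjoint from $e$ add up to $k-2+u$. Since $\partial_e\Omega$ is the matching polynomial of the graph formed by those edges, the induction hypothesis gives
\begin{equation}
\Omega^2=\frac{(\partial_e\Omega)^2}u\le\frac{\tau_{k-1}^2}{u}\Big(\frac{k-2+u}{(k-1)q}\Big)^{k-1}.
\end{equation}
The logarithmic derivative of the right-hand side is $(k-2)(u-1)/[u(k-2+u)]\le0$. Its value at $u=1/d$ is $\tau^2d^{-k}$, because $(k-1)q=(k-2)d+1$. This proves~\eqref{eq:ineq}. For $k\ge3$ the decrease is strict, so equality forces $u=1/d$, and then all the $y_e$ are equal.

Consequently, for $k\ge3$,
\begin{equation}\label{eq:Lambda}
\max\Psi=\Lambda(k)=2\ln\tau-k\ln d .
\end{equation}
Equality requires $b_e=1/d$ and then maximal entropy, so the only maximizer is the uniform distribution $p_{T,c}=1/\tau$.

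\subsection{Summing around the maximum}
\label{sec:laplace}

From now on $k\ge3$. Let $V$ be the space of real functions on the edges that sum to zero at every vertex. Its dimension is
\begin{equation}
\nu=D-2k=kq\quad(s=2),\qquad\nu=D-2k+1=q^2\quad(s=1).
\end{equation}
For $y\in V$, the vertex conditions imply
\begin{equation}\label{eq:disjoint}
\sum_{f\text{ disjoint from }e}y_f=y_e .
\end{equation}
The centered indicator $X_T=\mathbf 1_T-1/d$ of a matching lies in $V$ and has mean zero. By~\eqref{eq:probs} and~\eqref{eq:disjoint}, its covariance is a multiple of the identity on $V$:
\begin{equation}\label{eq:cov}
\E_T(y\cdot X_T)^2=\frac{|y|^2}d+\frac{|y|^2}{dq}=\frac\theta d\,|y|^2,\qquad\theta=\frac{q+1}q .
\end{equation}

Set $\epsilon=N^{-1/2}$, $h=r\tau/2$, and
\begin{equation}
n_\alpha=\frac Nh(1+\epsilon x_\alpha),\qquad A_e=\frac Nd(1+\epsilon y_e).
\end{equation}
The constraints~\eqref{eq:constraints} become $\E_Tx_{T,c}=0$ and $y=d\,\E_T[x_{T,c}X_T]\in V$, for each $c$. The admissible $x$ are the points with $n\ge0$ in a translate of $\epsilon\mathcal L$, where $\mathcal L$ is a fixed lattice spanning the linear space defined by these constraints.

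We now use Stirling's formula in the forms
\begin{equation}
\begin{split}
\ln m!&=m\ln m-m+\tfrac12\ln(2\pi m)+\tfrac1{12m}+O(m^{-3}),\\
\ln(2m-1)!!&=m\ln(2m)-m+\tfrac12\ln2-\tfrac1{24m}+O(m^{-3}).
\end{split}
\end{equation}
The terms linear in $x$ or $y$ sum to zero, and for $|x|\le\ln N$ we find
\begin{equation}\label{eq:expansion}
\Z(n)=\Z_0\exp\Big[-\tfrac12Q+\epsilon F_1+\epsilon^2F_2+\epsilon^3F_3+O\big(\epsilon^4(1+|x|)^6\big)\Big].
\end{equation}
Here $\Z_0$ is a constant times a power of $N$ times $\ee^{N\Lambda}$, $F_3$ is an odd polynomial, and
\begin{align}
Q&=2\,\E_\alpha x_\alpha^2-k\,\E_ey_e^2,\qquad
F_1=\tfrac16\big(2\,\E_\alpha x_\alpha^3-k\,\E_ey_e^3\big),\label{eq:F1}\\
F_2&=-\tfrac1{12}\big(2\,\E_\alpha x_\alpha^4-k\,\E_ey_e^4\big)+\frac h2\,\E_\alpha x_\alpha^2-\frac{(r-1)D}4\,\E_ey_e^2
+\frac{r^2}{24}-\frac{h^2}6+\frac{3r-4}{24}\,k(d^2-1).\label{eq:F2}
\end{align}

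To diagonalize $Q$, we use~\eqref{eq:cov} to write
\begin{equation}\label{eq:split}
x_{T,c}=\frac{y\cdot X_T}\theta+\xi_{T,c},
\end{equation}
where each $\xi_{\cdot,c}$ is orthogonal to the constants and to the linear functions of $X_T$, and is otherwise free. Then
\begin{equation}\label{eq:Q}
Q=\frac{|y|^2}{dt}+2\,\E_\alpha\xi_\alpha^2,\qquad t=\frac{q+1}{q-1}.
\end{equation}
This form is positive definite because $q>1$ for $k\ge3$. We write $\langle\cdot\rangle_0$ for the Gaussian average with weight $\ee^{-Q/2}$.

The function $\Psi$ is continuous on a compact polytope, and its only maximum is nondegenerate. Hence $N(\Lambda-\Psi)\ge c_0|x|^2$ everywhere, for some $c_0>0$. There are polynomially many terms, so by~\eqref{eq:Psi} those with $|x|>\ln N$ contribute less than $\ee^{N\Lambda}$ times any power of $1/N$.

For the remaining terms we expand~\eqref{eq:expansion} in $\epsilon$, with a remainder $O\big(\epsilon^4(1+|x|)^{12}\ee^{-Q/2}\big)$. By Poisson summation, the Riemann sum of a polynomial times $\ee^{-Q/2}$ over any translate of $\epsilon\mathcal L$ equals the integral, up to an error smaller than any power of $\epsilon$. The terms of order $\epsilon$ and $\epsilon^3$ are odd and integrate to zero. Therefore, for Gaussian entries,
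\begin{equation}\label{eq:gauss}
\langle Y^k\rangle=C_kN^\beta\ee^{N\Lambda(k)}\Big[1+\frac{a_1}N+O(N^{-2})\Big],\qquad
a_1=\big\langle F_2+\tfrac12F_1^2\big\rangle_0 ,
\end{equation}
with constants $C_k>0$ and $\beta$. The Appendix computes $C_k$, $\beta$ and $a_1$ for the three ensembles together.

\section{Real matrices}
\label{sec:real}

\subsection{The Gaussian distribution}

Here $s=r=2$. Equations~\eqref{eq:Lambda} and~\eqref{eq:prefper} and Table~\ref{tab:terms} give
\begin{equation}\label{eq:real}
\begin{split}
\Lambda_{\mathbb R}(k)&=2\ln(2k-1)!!-k\ln(2k-1),\qquad\beta=\frac k2,\\
C_k^{\mathbb R}&=2^{k-1}(2\pi)^{k/2}\Big(\frac{k-1}{2k-1}\Big)^{k-\frac12}\Big(1+\frac1{4(k-1)(k-2)}\Big)^{k(2k-3)/2},\\
a_1^{\mathbb R}&=\frac{k\,(8k^4-44k^3+124k^2-178k+93)}{48(k-1)(k-2)^2(2k-5)} .
\end{split}
\end{equation}

\subsection{General distributions}
\label{sec:general}

We keep $s$ general, so that this subsection applies to complex permanents too. By~\eqref{eq:diagrams},
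\begin{equation}
\langle Y^k\rangle=\sum_n\Z(n)R(n),
\end{equation}
where $R$ is the sum over families of clusters, averaged over the diagrams with given $T_i$ and $T_j'$.

Let $S$ denote a set of at least two disjoint edges of $\Gamma$, and let $n_S$ be the number of rows with $S\subseteq T_i$. For a sequence $\mathbf S=(S_1,\dots,S_\ell)$, let $m_e$ be the number of $S_l$ that contain $e$. Let $n(\mathbf S)$ count the sequences of rows $(i_1,\dots,i_\ell)$ such that $S_l\subseteq T_{i_l}$, and $i_l\ne i_{l'}$ whenever $S_l$ and $S_{l'}$ share an edge. Define $n'_S$ and $n'(\mathbf S)$ in the same way for columns. A random bijection of $A$ objects takes $m$ prescribed distinct values with probability $1/(A)_m$, where $(A)_m=A!/(A-m)!$. Hence
\begin{equation}\label{eq:R}
R=\sum_{\ell\ge0}\frac1{\ell!}\sum_{S_1,\dots,S_\ell}\lambda_{|S_1|}\cdots\lambda_{|S_\ell|}\,\frac{n(\mathbf S)\,n'(\mathbf S)}{\prod_e(A_e)_{m_e}},
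\end{equation}
where terms with a vanishing numerator are omitted.

This series is bounded uniformly in $n$ and $N$. Indeed, $n_S$ and $n'_S$ are at most $\min_{e\in S}A_e$, and $|S|\ge2$, so $n(\mathbf S)n'(\mathbf S)\le\prod_eA_e^{m_e}$. Since $(A)_m\ge(A/\ee)^m$ for $m\le A$, the fraction in~\eqref{eq:R} is at most $\ee^{k\ell}$. The $\ell$-th term is thus bounded by $C^\ell/\ell!$, with $C$ depending only on $k$ and the cumulants. We may therefore restrict to $|x|\le\ln N$ and to $\ell\le\ln N$, with a negligible error.

In this range all the $n_S$, $n'_S$ and $A_e$ are of order $N$. Choose each $i_l$ independently among its $n_{S_l}$ possible rows. Two distinct coincidences $i_l=i_{l'}$ occur together with probability $O(N^{-2})$, so inclusion-exclusion gives
\begin{equation}
\frac{n(\mathbf S)}{\prod_ln_{S_l}}=1-\sum_{\substack{l<l'\\S_l\cap S_{l'}\ne\emptyset}}\frac{n_{S_l\cup S_{l'}}}{n_{S_l}n_{S_{l'}}}+O\Big(\frac{\ell^4}{N^2}\Big).
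\end{equation}
Here $n_{S\cup S'}$ counts the rows containing both sets. Similarly,
\begin{equation}
\prod_e\frac{A_e^{m_e}}{(A_e)_{m_e}}=1+\sum_{l<l'}\ \sum_{e\in S_l\cap S_{l'}}\frac1{A_e}+O\Big(\frac{\ell^4}{N^2}\Big).
\end{equation}
Put $u_S=\lambda_{|S|}n_Sn'_S/\prod_{e\in S}A_e$, which is $O(N^{2-|S|})$. Summing over $\ell$, we obtain
\begin{equation}\label{eq:Rexp}
R=\exp\Big(\sum_Su_S\Big)\Big[1+\frac12\sum_{S\cap S'\ne\emptyset}u_Su_{S'}\Big(\sum_{e\in S\cap S'}\frac1{A_e}-\frac{n_{S\cup S'}}{n_Sn_{S'}}-\frac{n'_{S\cup S'}}{n'_Sn'_{S'}}\Big)\Big]+O(N^{-2}).
\end{equation}
Only three contributions are larger than $O(N^{-2})$.

(i) There are $\binom k2dq$ sets $S=\{e,f\}$ with two edges. For these $n_S=N(1+\epsilon x_S)/dq$, where $x_S$ is the average of $x_{T,1}$ over $T\supseteq S$, and likewise for $n'_S$. Write $y(S)=y_e+y_f$. Both $x_S$ and $y(S)$ average to zero over $S$, so
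\begin{equation}\label{eq:W}
\sum_{|S|=2}u_S=W_k\big(1+\epsilon^2U+\cdots\big),\qquad W_k=\frac{\kappa_4}{s+1}\binom k2\frac dq,
\end{equation}
where
\begin{equation}\label{eq:U}
U=\E_S\big[(x_S-y(S))(x'_S-y(S))-y_ey_f\big].
\end{equation}
The Appendix shows that $\langle U\rangle_0=sd/[(q+1)(q-s)]$.

(ii) There are $\binom k3dq(q-s)$ sets with three edges. At $x=0$, by~\eqref{eq:probs}, their $u_S$ add up to $\lambda_3\binom k3d^2/[q(q-s)N]$.

(iii) In the bracket of~\eqref{eq:Rexp}, only $|S|=|S'|=2$ matters. At $x=0$ all these $u_S$ are equal, so the correction is $W_k^2/2$ times an average over independent uniform $S$ and $S'$. The mean of $|S\cap S'|$ is $4/D$, so the first term averages to $4/kN$. Each row contains $\binom k2$ sets $S$, and each of them meets $2k-3$ such sets, itself included. Each of the other two terms therefore averages to $(2k-3)/\binom k2N$. The total is $-2(k-2)W_k^2/[k(k-1)N]$.

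The next terms in the Taylor expansions of (i)--(iii) are of order $\epsilon^3$ and odd in $x$, with a remainder $O(\epsilon^4(1+|x|)^4)$. Multiplying $\Z$ by $R$ thus preserves the form~\eqref{eq:expansion}: it multiplies $\Z_0$ by $\ee^{W_k}$, leaves $Q$ and $F_1$ unchanged, and adds the terms just found to $F_2$. The argument of Section~\ref{sec:laplace} now gives~\eqref{eq:main}, with
\begin{equation}\label{eq:w1}
w_1=\frac{sd}{(q+1)(q-s)}\,W_k-\frac{2(k-2)}{k(k-1)}\,W_k^2+\frac{\kappa_6}{\tau_3}\binom k3\frac{d^2}{q(q-s)} .
\end{equation}
For real entries $\tau_3=15$, and
\begin{equation}\label{eq:realW}
\begin{split}
W_k^{\mathbb R}&=\frac{k(k-1)(2k-1)}{6(2k-3)}\,\kappa_4,\\
w_1^{\mathbb R}&=\frac{k(2k-1)^2}{6(2k-3)(2k-5)}\,\kappa_4-\frac{k(k-1)(k-2)(2k-1)^2}{18(2k-3)^2}\,\kappa_4^2
+\frac{k(k-1)(k-2)(2k-1)^2}{90(2k-3)(2k-5)}\,\kappa_6 .
\end{split}
\end{equation}

\section{Complex matrices}
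\label{sec:complex}

\subsection{Permanent}

Now $s=1$ and $r=2$, so that $d=k$, $q=k-1$ and $\tau=k!$. Equations~\eqref{eq:Lambda} and~\eqref{eq:prefper} and Table~\ref{tab:terms} give
\begin{equation}\label{eq:complex}
\begin{split}
\Lambda_{\mathbb C}(k)&=2\ln k!-k\ln k,\qquad\beta=\frac{k-1}2,\\
C_k^{\mathbb C}&=\frac{(2\pi)^{(k-1)/2}}{\sqrt k}\Big(\frac{(k-1)^2}{k(k-2)}\Big)^{(k-1)^2/2},\qquad
a_1^{\mathbb C}=\frac{(k-1)(k^3-5k^2+14k-12)}{12(k-2)^3} .
\end{split}
\end{equation}
For a general circular law, \eqref{eq:W} and~\eqref{eq:w1} with $\tau_3=6$ become
\begin{equation}\label{eq:complexW}
W_k^{\mathbb C}=\frac{k^2}4\,\kappa_4,\qquad
w_1^{\mathbb C}=\frac{k^2}{4(k-2)}\,\kappa_4-\frac{k^3(k-2)}{8(k-1)}\,\kappa_4^2+\frac{k^3}{36}\,\kappa_6 .
\end{equation}

\subsection{Hafnian}

Here $s=r=1$. The graph is the same as for complex permanents, and hence so is the rate. By~\eqref{eq:prefhaf} and Table~\ref{tab:terms},
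\begin{equation}\label{eq:haf}
\Lambda=\Lambda_{\mathbb C}(k),\qquad\beta=0,\qquad
C_k^{\hf}=2^{(k-1)/2}\Big(\frac{k-1}{k-2}\Big)^{(k-1)^2/2},\qquad
a_1^{\hf}=\frac{k(k-1)(k^2-2k+2)}{12(k-2)^3} .
\end{equation}

\section{Conclusions}

We have proved the expansion~\eqref{eq:main} for every fixed integer $k\ge3$ in the three ensembles of Section~\ref{sec:def}. Working with the numbers of rows and columns of each type removes the phases of the fields, and with them the torus of saddle points. Replica symmetry becomes the statement that all matchings are used equally often. Non-Gaussian entries enter through a bounded factor, which explains why they affect neither the rate nor the power of $N$.

The sum~\eqref{eq:sumper} also shows what fails at $k=2$. Distinct perfect matchings then share no edge, so $n=n'$ and every term equals one. There is no dominant term, and $\langle Y^2\rangle$ equals $\binom{N+2}2$ for real and $N+1$ for complex Gaussian permanents.

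Our error terms are not claimed to be uniform in $k$. The proof does not address noninteger $k$, and so it does not justify the continuation in $k$ from which Ref.~\cite{FMPPS} predicts the tail of the distribution of $Y$.

\appendix
\section*{Appendix}

{\bf The lattice}--- Let $L$ be the lattice of integer vectors in $V$, and let $v$ be its covolume. We claim that $L$ is generated by the 4-cycles with alternating signs. Each of these is a difference $\mathbf 1_T-\mathbf 1_{T'}$ of two perfect matchings.

For $K_{k,k}$, the matrices $(\delta_a-\delta_k)\otimes(\delta_b-\delta_k)$ with $a,b<k$ form a basis of $L$. Their Gram determinant is $k^{2(k-1)}$, so $v=k^{k-1}$.

For $K_{2k}$, take $y\in L$ and subtract multiples of the cycles $(a,b,1,2)$ to remove all edges $ab$ with $a,b\ge3$. The vertex conditions then force $y_{12}=0$, $y_{2a}=-y_{1a}$ and $\sum_ay_{1a}=0$. What remains is therefore an integer combination of the cycles $(1,a,2,b)$.

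To find $v$ in this case (compare Lemma~3.3 of Ref.~\cite{GJR}), let $\mathcal I$ be the vertex-edge incidence matrix, so that $\det\mathcal I\mathcal I^{\mathsf T}=(2k-2)^{2k-1}(4k-2)$. The projection of $\mathbb Z^D$ on $V^\perp$ has covolume $1/v$. The map $\mathcal I$ multiplies volumes in $V^\perp$ by $(\det\mathcal I\mathcal I^{\mathsf T})^{1/2}$, and sends this projection onto the integer vectors of even sum, which have covolume $2$. Hence $v=2^{k-1}(k-1)^{k-1/2}d^{1/2}$.

\medskip
{\bf The prefactor}--- We use the local central limit theorem in the following form~\cite{BR}. Consider i.i.d.\ bounded random vectors such that the differences of their possible values generate a lattice of rank $\nu$ and covolume $v$. The sum of $m$ of them lies in a coset of this lattice. Uniformly on that coset, its point probabilities equal $v$ times the Gaussian density with the same mean and covariance, up to $o(m^{-\nu/2})$.

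At fixed $A$, the multinomial coefficients of one family add up to $\tau^{2N/r}$ times the probability that $2N/r$ independent uniform matchings sum to $2A/r$. For bounded $y$, by~\eqref{eq:cov}, this probability is asymptotic to
\begin{equation}
v\Big(\frac{4\pi N\theta}{rd}\Big)^{-\nu/2}\exp\Big(-\frac{|y|^2}{rd\theta}\Big).
\end{equation}
The product over the edges, divided by the normalization, is asymptotic to $d^{-kN}\exp(|y|^2/2d)$ times a factor independent of $y$. This factor is $(2\pi N/d)^{D/2}(2\pi N)^{-k/2}$ for permanents and $2^{(D-k)/2}$ for Hafnians.

Altogether the dependence on $y$ is $\exp(-|y|^2/2dt)$. In both ensembles $A$ runs over a coset of $L$, so the sum of this Gaussian is asymptotic to $v^{-1}(2\pi Nt/d)^{\nu/2}$. The restriction to bounded $y$ is harmless: by Section~\ref{sec:laplace}, the limiting share of the terms with $|y|>\rho$ tends to zero as $\rho\to\infty$. Collecting the factors, we find
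\begin{align}
C_kN^\beta&=v\,d^{-(D-\nu)/2}\,(2\pi N)^{(D-\nu-k)/2}\Big(\frac{q^2}{q^2-1}\Big)^{\nu/2}&&\text{(permanents)},\label{eq:prefper}\\
C_kN^\beta&=2^{(D-\nu-k)/2}\Big(\frac q{q-1}\Big)^{\nu/2}&&\text{(Hafnians)}.\label{eq:prefhaf}
\end{align}

\medskip
{\bf Covariances}--- By~\eqref{eq:Q}, $y$ and the $\xi_{\cdot,c}$ are independent, and the covariance $G_{ef}=\langle y_ey_f\rangle_0$ is $dt$ times the projector on $V$. By symmetry, $G_{ef}$ depends only on whether the two edges are equal, adjacent or disjoint. The trace fixes the first value, the vertex condition the second, and~\eqref{eq:disjoint} the third:
\begin{equation}\label{eq:Gef}
G_{ee}=\gamma=\frac{t\nu}k=\frac{(k-1)q}{k-2},\qquad
G_{\rm adj}=-\frac q{s(k-2)},\qquad
G_{\rm disj}=\frac1{k-2}.
\end{equation}
Each edge is adjacent to $2(d-1)$ edges and disjoint from $(k-1)q$.

Next let
\begin{equation}
H_{TT'}=\frac d\theta\,X_T\cdot X_{T'}=\frac d\theta\Big(|T\cap T'|-\frac kd\Big).
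\end{equation}
By~\eqref{eq:cov}, $H/\tau$ is the projector on the linear functions of $X_T$. It has rank $\nu$ and annihilates the constants, so $\E_{TT'}H=0$ and $\E_{TT'}H^2=\nu$. The covariance of $\xi_{\cdot,c}$ is $h$ times the projector $\delta_{TT'}-(1+H_{TT'})/\tau$. With $g=t/\theta=q/(q-1)$, Eq.~\eqref{eq:split} gives
\begin{equation}\label{eq:Gx}
\langle x_{T,c}\,y_e\rangle_0=gd\,(X_T)_e,\qquad
\langle x_\alpha x_{\alpha'}\rangle_0=h\,\delta_{\alpha\alpha'}+J_{\alpha\alpha'},\qquad
J_{\alpha\alpha'}=gH_{TT'}-\frac r2\,\delta_{cc'}(1+H_{TT'}).
\end{equation}

\medskip
{\bf The $1/N$ correction}--- For centered jointly Gaussian variables,
$\langle\phi^3\psi^3\rangle=6\langle\phi\psi\rangle^3+9\langle\phi^2\rangle\langle\phi\psi\rangle\langle\psi^2\rangle$.
The second term does not contribute to $\langle F_1^2\rangle_0$, because the variances do not depend on $\alpha$ or $e$, and $\E_\alpha x_\alpha=\E_ey_e=0$. Thus
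\begin{equation}\label{eq:F1sq}
\tfrac12\langle F_1^2\rangle_0=\frac13\,\E_{\alpha\alpha'}\langle x_\alpha x_{\alpha'}\rangle_0^3-\frac k3\,\E_{\alpha e}\langle x_\alpha y_e\rangle_0^3+\frac{k^2}{12}\,\E_{ef}G_{ef}^3 .
\end{equation}
The middle average is $g^3(d-1)(d-2)$.

There are $2h$ values of $\alpha$, and $J_0=J_{\alpha\alpha}$ is the same for all of them. The first term of~\eqref{eq:F1sq} is therefore $\frac13\E J^3+\frac16h^2+\frac12J_0(h+J_0)$. The terms of $\langle F_2\rangle_0$ that involve $x$ or $h$ add up to $-\frac12(h+J_0)^2+\frac h2(h+J_0)-\frac16h^2$. In the sum everything cancels except $\frac13\E J^3$.

Put $\mu=\E_{TT'}H_{TT'}^3$ and $\mu'=\E_{ef}G_{ef}^3$. Since $c=c'$ with probability $1/r$, Eq.~\eqref{eq:Gx} gives $\frac13\E J^3$, and its constant term cancels the $r^2/24$ in~\eqref{eq:F2}. We are left with seven terms:
\begin{equation}\label{eq:a1}
\begin{split}
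a_1={}&\frac\mu{3r}\Big[\Big(g-\frac r2\Big)^3+(r-1)g^3\Big]-\frac\nu2\Big(g-\frac r2\Big)^2-\frac k3\,g^3(d-1)(d-2)\\
&+\frac{k^2\mu'}{12}+\frac{k\gamma^2}4-\frac{(r-1)D\gamma}4+\frac{3r-4}{24}\,k(d^2-1).
\end{split}
\end{equation}

Now $\mu$ is $(d/\theta)^3$ times the third central moment of $|T\cap T'|$. By~\eqref{eq:probs}, the first three factorial moments of $|T\cap T'|$ are
\begin{equation}
f_1=\frac kd,\qquad f_2=\frac{k(k-1)}{dq},\qquad f_3=\frac{k(k-1)(k-2)}{dq(q-s)},
\end{equation}
and the central moment is $f_3+3f_2(1-f_1)+f_1(1-f_1)(1-2f_1)$. The value of $\mu'$ follows from~\eqref{eq:Gef}. The results are
\begin{equation}
\begin{aligned}
\mu&=q^3,&\mu'&=\frac{q^2}{q-1}&&(s=1),\\
\mu&=\frac{kq^2(q^3+q^2-2q-4)}{(q+1)^2(q-2)},\qquad&\mu'&=\frac{q(q+1)(q^3-q+2)}{k(q-1)^3}\qquad&&(s=2).
\end{aligned}
\end{equation}
Table~\ref{tab:terms} lists the seven terms for each ensemble. Substituting $q=2k-3$ or $q=k-1$ in its last line gives the coefficients in~\eqref{eq:real}, \eqref{eq:complex} and~\eqref{eq:haf}. For $k=3$ they are $135/32$, $2$ and $5/2$.

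\begin{table}[h]
\caption{The terms of~\eqref{eq:a1} in order, each multiplied by the factor in the first line.}
\label{tab:terms}
\renewcommand{\arraystretch}{1.5}
\begin{ruledtabular}
\begin{tabular}{cccc}
 & real permanent & complex permanent & Hafnian\\
\hline
factor & $12(q-1)^3/k$ & $12(q-1)^3/q$ & $24(q-1)^3/(kq)$\\
\hline
1 & $\frac{2q^2(q^3+q^2-2q-4)(q^2-q+1)}{(q+1)(q-2)}$ & $2q^2(q^3+1)$ & $q^2(q+1)^2$\\
2 & $-6q(q-1)$ & $-6q(q-1)$ & $-3q(q^2-1)$\\
3 & $-4q^4(q+1)$ & $-4q^3(q^2-1)$ & $-8q^3(q-1)$\\
4 & $q(q+1)(q^3-q+2)$ & $q(q^2-1)^2$ & $2q(q+1)(q-1)^2$\\
5 & $3q^2(q+1)^2(q-1)$ & $3q^3(q^2-1)$ & $6q^3(q-1)$\\
6 & $-3q(q+1)(q+2)(q-1)^2$ & $-3q(q^2-1)^2$ & $0$\\
7 & $(q+1)(q+3)(q-1)^3$ & $(q+1)(q+2)(q-1)^3$ & $-(q+2)(q-1)^3$\\
\hline
sum & $\frac{(q-1)(q^4+q^3+17q^2+5q-6)}{(q+1)(q-2)}$ & $q^3-2q^2+7q-2$ & $2q^2+2$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\medskip
{\bf Clusters of two edges}--- It remains to average~\eqref{eq:U}. Let $B$ be the set of the four ends of $S=\{e,f\}$, and let $y(B)$ be the sum of $y$ over the $2(s+1)$ edges inside $B$. By the vertex conditions, $y(B)$ is also the sum over the edges disjoint from $B$. Each of those belongs to a uniform $T\supseteq S$ with probability $1/(q-s)$. Equation~\eqref{eq:split} therefore gives
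\begin{equation}
x_S-y(S)=\frac1{q+1}\Big[\frac q{q-s}\,y(B)-y(S)\Big]+\xi_S ,
\end{equation}
where $\xi_S$ is the average of $\xi_{T,1}$ over $T\supseteq S$. The same holds for $x'_S$, with an independent $\xi'_S$, so the $\xi$'s drop out of $\langle U\rangle_0$.

Inside $B$, an edge is adjacent to $2s$ edges and disjoint from one. By~\eqref{eq:Gef}, $\langle y_e\,y(B)\rangle_0=[(k-3)q+1]/(k-2)=q-s$. Hence
\begin{equation}
\langle y(B)^2\rangle_0=2(s+1)(q-s),\qquad
\langle y(S)y(B)\rangle_0=2(q-s),\qquad
\langle y(S)^2\rangle_0=2q+\frac{2(q+1)}{k-2}.
\end{equation}
Using $q-1=s(k-2)$, we conclude that
\begin{equation}
\langle U\rangle_0=\frac2{q+1}\Big[\frac{sq}{q-s}+\frac1{k-2}\Big]-\frac1{k-2}=\frac{sd}{(q+1)(q-s)},
\end{equation}
as used in Section~\ref{sec:general}.

\end{document}
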